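# A short proof of the convergence rate of Stochastic Decomposition for two-stage stochastic quadratic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Sen gave a convergence rate, of order $1/k$ at best, for the $k$-th incumbent of stochastic decomposition (SD) in two-stage stochastic quadratic programs with linear or quadratic recourse. This paper gives a short proof of a stronger statement. As in their analysis, the recourse is nonnegative, the data and the dual solutions are bounded, the optimum is sharp, the recourse function is differentiable there, and the step from the $k$-th incumbent has size $\tau/(k+1)$. We show that for every $\tau>0$ the expected distance from the $k$-th incumbent to the optimum decays exponentially in $k$. The proof uses one proximal inequality twice, together with two elementary tail bounds. It needs no strong convexity in the first stage, constraint qualification, strict complementarity or prior convergence theorem.

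## 1 Introduction

In a two-stage stochastic program, a first decision is taken before a random outcome is known, and a recourse decision is taken afterwards. We consider a convex quadratic first stage followed by a linear program (SQLP) or by a quadratic program (SQQP). The expected recourse cost can rarely be computed, so these problems are solved by sampling.

### 1.1 Stochastic methods

Sample average approximation (SAA) minimizes an empirical mean, while stochastic approximation (SA) takes one subgradient step per observation [10]. The SD method of Higle and Sen [5, 6] lies between the two. It draws one observation per iteration, reuses stored dual information to build cuts below the empirical mean, and takes a proximal step on the resulting model. Liu and Sen [9] extended SD to SQLP and SQQP and gave a convergence rate for it. Diao and Sen [3] use that rate to study replicated runs.

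### 1.2 Convergence properties and our contributions

The main theorem of [9], Theorem 12, assumes a sharp optimum, and sharpness is known to accelerate other methods. The proximal point method terminates finitely [4], as does stochastic mirror descent, almost surely [13]. SAA finds the exact solution except with exponentially small probability [12]. Projected SA has expected error $O(1/k)$ [8], and inexact L-shaped methods have improved complexity [2]. These results do not cover SD, whose cuts have errors that depend on the path of the algorithm.

The proof in [9] is the only one we know for SD. It splits the error into three terms and draws on an almost sure convergence theorem, the SAA rate, identification of the active constraints, a contraction theory for constrained proximal maps, and asymptotics of products. We replace all of these with two observations.

1. The stored dual set can grow only finitely often, so the expected cut errors at the candidate points have a sum with an exponential tail. A telescoping sum then yields one incumbent that is near the optimum and has a small cut error.
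2. From that incumbent on, the stored duals are exact at the optimum. Each step then halves the distance to the optimum or reduces it by a fixed multiple of the step size.

Table 1: Rates at a sharp optimum

| Method | Main further conditions | Quantity | Rate |
|---|---|---|---|
| Projected SA [8] | convexity, sub-exponential gradients | $\mathbf E\Vert x^k-x^*\Vert$ | $O(1/k)$ |
| SD [9] | (A1)–(A4), (B1)–(B5) of [9], $\tau\theta_{\min}(Q)>1$ | $\mathbf E\Vert x^k-x^*\Vert$ | $O(1/k)$ |
| SD, Theorem 3 | (A1)–(A4), (B3), (B4) below, any $\tau>0$ | $\mathbf E\Vert x^k-x^*\Vert$ | $O(e^{-\beta k})$ |

Several ingredients are borrowed. The finiteness of the stored dual set is exploited in [5, 9]. The telescoping estimate is the usual one for SA and model-based methods [1, 10]. That sharpness survives sampling is the idea of [12], and the fixed decrease per proximal step is the mechanism of [4]. Lemma 2(c) is a quantitative form of the convergence of subgradients [11, Theorem 24.5]. The only results we use without proof are Hoeffding's inequality and textbook facts of convex analysis and probability.

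Sections 2 and 3 describe the problems and the algorithm. Section 4 contains the proof, and Section 5 concludes. Appendix A justifies two conventions.

## 2 Problem Setup

Norms are Euclidean, and $\theta_{\min}(Q)$ is the smallest eigenvalue of $Q$. Numbered items of [9] refer to its version of October 15, 2019.

### 2.1 Two-stage stochastic quadratic programming

Let $q(x)=\frac12x^\top Qx+c^\top x$ and $X=\{x:Ax\le b\}$. The problem is
$$\min_{x\in X}\ f(x)\triangleq q(x)+\mathbf E\,h(x,\tilde\omega),$$
where
$$h(x,\omega)=\min\{\tfrac12y^\top Py+d^\top y:\ Dy=\xi(\omega)-C(\omega)x,\ y\ge0\}.$$
We keep the labels of [9] for the assumptions.

- **(A1)** $Q$ is positive semidefinite. Either $P=0$ (SQLP) or $P$ is positive definite (SQQP).
- **(A2)** $X$ is compact, and the outcomes $(\xi(\omega),C(\omega))$ lie in a compact set.
- **(A3)** $h(\cdot,\omega)$ is finite on $X$ for almost every $\omega$.
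- **(A4)** $h(\cdot,\omega)\ge0$ on $X$ for almost every $\omega$.

We discard the exceptional outcomes. In [9], $Q$ is also required to be positive definite.

### 2.2 Approximating the second-stage problem

Write $g(\pi;x,\omega)$ for the second-stage dual objective, which is affine in $x$. In SQLP,
$$g=\pi^\top(\xi-Cx),\qquad D^\top\pi\le d.$$
In SQQP, $\pi=(t,s)$ and
$$g=-\tfrac12(D^\top t+s-d)^\top P^{-1}(D^\top t+s-d)+t^\top(\xi-Cx),\qquad s\ge0.$$
In SQLP, SD stores dual extreme points. In SQQP it stores dual faces $\{s\ge0,\ s_I=0\}$, where $I$ is the set of zero components of a computed optimal $s$.

Dual solutions are selected measurably from a fixed compact set $\Pi$ of dual feasible points. In SQLP, $\Pi$ is the finite set of extreme points, as in [9]. In SQQP, $\Pi$ is the dual feasible set intersected with a large ball. This only affects the choice among tied maximizers, and the least-norm choice always qualifies (Lemma 5). The choice is left open in [9], but a bound on the slopes of the cuts is used there too, in the proof of Proposition 5.

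In both cases the stored part of $\Pi$ belongs to a **finite** family $\mathcal V$ of nonempty compact subsets of $\Pi$. We include $\Pi$ itself in $\mathcal V$. For $V\in\mathcal V$, every $x$, and i.i.d. observations $\omega^1,\omega^2,\dots$, define
$$\phi_V(x,\omega)=q(x)+\max_{\pi\in V}g(\pi;x,\omega),$$
$$\Phi_V(x)=\mathbf E\,\phi_V(x,\tilde\omega),\qquad \Phi_{V,n}(x)=\frac1n\sum_{l=1}^n\phi_V(x,\omega^l).$$
These functions are convex in $x$ and increase with $V$. By duality, $\phi_\Pi\le q+h$ everywhere, with equality on $X$. Hence $\Phi\triangleq\Phi_\Pi$ equals $f$ on $X$. The expected error of a stored set is
$$e_V\triangleq\Phi-\Phi_V\ge0.$$

Let $R$ be the diameter of $X$, and let $X^+$ be the set of points within distance $1$ of $X$. By compactness there are $B,L>0$ such that on $X^+$ every $\phi_V(\cdot,\omega)$ is $L$-Lipschitz and at most $B$ in absolute value.

## 3 The Stochastic Decomposition Algorithm

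We state Algorithms 1 and 2 of [9] together. The index $n$ counts iterations and the index $k$ counts incumbents.

> **Algorithm 1 (SD).** Fix $\tau>0$, $r\in(0,1)$ and $x^0\in X$. Start with $k=0$, $V_0=\emptyset$ and the single cut $0$, so that $f_0=q$. For $n=1,2,\dots$:
>
> 1. With $\alpha_k=\tau/(k+1)$, compute the candidate
> $$z^n=\operatorname{argmin}_{z\in X}\{\alpha_kf_{n-1}(z)+\tfrac12\|z-x^k\|^2\}.$$
> 2. Draw $\omega^n$ and solve the dual problem at $(z^n,\omega^n)$. Add the resulting extreme point or face to $V_{n-1}$ to obtain $V_n$.
> 3. For each $x\in\{z^n,x^k\}$, form the cut $\frac1n\sum_{l\le n}g(\pi_l;\cdot,\omega^l)$, where $\pi_l$ maximizes $g(\cdot;x,\omega^l)$ over $V_n$. Keep the older cuts that had nonzero multipliers in step 1, multiplied by $(n-1)/n$. Let $f_n$ be $q$ plus the maximum of all these cuts.
> 4. If $f_n(z^n)-f_n(x^k)\le r\,[f_{n-1}(z^n)-f_{n-1}(x^k)]$, set $x^{k+1}=z^n$ and increase $k$ by one.

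The indexing is that of Section 4 and Theorem 12 of [9], where rejected candidates are removed and the step from $x^k$ has size $\tau/(k+1)$. The pseudocode of [9] instead sets the step size from a counter that includes rejected candidates. The difference matters: with that counter SD can fail to converge (Proposition 6), so Theorem 12 has to be read with the incumbent index.

That theorem presupposes that $x^{k+1}$ exists. We put $\Delta_k=\|x^k-x^*\|$ for the optimal solution $x^*$, and $\Delta_k=0$ on runs with no $k$-th incumbent.

Suppose that $x^{k+1}$ exists and $k\ge1$. Let $f_m$, with $m=m(k)\ge k$, be the model that produced it, and put
$$G_k=\Phi_{V_m,m},\qquad F_k=\Phi_{\Pi,m}.$$
We need two properties of this model. First, $f_m\le F_k$ on $X$, by weak duality and (A4). Second, $f_m$ contains a cut formed at $x^k$ in iteration $m$, whether $x^k$ was then the candidate or the incumbent. So there is $v_k\in\partial G_k(x^k)$ with $\|v_k\|\le L$ and
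$$f_m(x)\ge G_k(x^k)+\langle v_k,x-x^k\rangle\quad\text{for all }x.$$

The optimality condition in step 1 gives
$$\alpha_k[f_m(x^{k+1})-f_m(x^*)]\le\langle x^k-x^{k+1},x^{k+1}-x^*\rangle.$$
Inserting the two properties, we obtain the inequality on which the proof rests:
$$\alpha_k\big[G_k(x^k)+\langle v_k,x^{k+1}-x^k\rangle-F_k(x^*)\big]\le\langle x^k-x^{k+1},\,x^{k+1}-x^*\rangle. \tag{1}$$

## 4 Convergence Rate of SD

Of the assumptions (B1)–(B5) in [9] we use two, the first only at a single point.

- **(B3)** $h(\cdot,\omega)$ is differentiable at $x^*$ for almost every $\omega$.
- **(B4)** There is $\rho>0$ such that $f(x)\ge f(x^*)+\rho\|x-x^*\|$ for all $x\in X$.

Lemma 1 isolates the randomness, and Lemma 2 describes the problem near $x^*$. The theorem then follows from (1) along each sample path.

**Lemma 1 (Sampling errors).** *Assume (A1)–(A4), and let $S=\sum_{n\ge2}e_{V_{n-1}}(z^n)$. For every $\varepsilon>0$ there are $C_0,\beta_0>0$ such that, for all $N\ge1$, the event*
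$$\mathcal A_N=\big\{S\le N,\ \text{ and }\ |\Phi_{V,n}-\Phi_V|\le\varepsilon\text{ on }X^+\text{ for all }V\in\mathcal V,\ n\ge N\big\}$$
*has probability at least $1-C_0e^{-\beta_0N}$.*

*Proof.* Take a finite $\varepsilon/(4L)$-net of $X^+$. At each net point, Hoeffding's inequality [7] gives
$$\mathbb P(|\Phi_{V,n}-\Phi_V|>\varepsilon/2)\le2e^{-n\varepsilon^2/(8B^2)}.$$
Since $\Phi_{V,n}-\Phi_V$ is $2L$-Lipschitz, a union bound over the net, over $\mathcal V$ and over $n\ge N$ handles the second condition.

For the first condition, let
$$Y_n=\frac{\phi_\Pi(z^n,\omega^n)-\phi_{V_{n-1}}(z^n,\omega^n)}{2B}\in[0,1],\qquad n\ge2.$$
If $Y_n>0$, then step 2 strictly enlarges the stored set. Hence $\sum_nY_n\le|\mathcal V|$.

The pair $(z^n,V_{n-1})$ is determined before $\omega^n$ is drawn, so the conditional mean of $Y_n$ given the past is $\bar Y_n=e_{V_{n-1}}(z^n)/(2B)$. Because $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{\bar Y_n/2-Y_n}$ is at most $1$. Therefore $\mathbf E\exp\sum_{n=2}^M(\bar Y_n/2-Y_n)\le1$ for every $M$. Letting $M\to\infty$ gives $\mathbf E\,e^{S/(4B)}\le e^{|\mathcal V|}$, and Markov's inequality finishes the proof. □

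**Lemma 2 (Behavior near the optimum).** *Assume (A1)–(A4), (B3) and (B4). Then $w=\nabla\Phi(x^*)$ exists, and*

*(a) $\langle w,x-x^*\rangle\ge\rho\|x-x^*\|$ for all $x\in X$.*

*Moreover, the following hold for every sufficiently small $\delta>0$, every $V\in\mathcal V$, and every $x\in X$ with $\|x-x^*\|\le\delta$.*

*(b) If $e_V(x)\le\rho\delta$, then $e_V(x^*)=0$.*

*(c) If $e_V(x^*)=0$ and $G=\Phi_{V,n}$ satisfies $|G-\Phi_V|\le\rho\delta/3$ on $X^+$, then $\|v-w\|\le\rho/10$ for all $v\in\partial G(x)$.*

*Proof.* The finite convex function $\phi_\Pi(\cdot,\omega)$ lies below $q+h(\cdot,\omega)$ and touches it at $x^*$. By (B3) it has only one subgradient there, so it is differentiable at $x^*$. By dominated convergence, so is $\Phi$. Differentiating (B4) along the segment from $x^*$ to $x$ gives (a).

Choose $\sigma\in(0,1]$ such that
$$\Phi(x^*+\sigma u)-\Phi(x^*)\le\sigma\langle w,u\rangle+\rho\sigma/20\quad\text{for all unit vectors }u.$$
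Take any $\delta$ for which $(\rho+2L)\delta$ is smaller than $\rho\sigma/20$ and than each nonzero number $e_V(x^*)$, $V\in\mathcal V$. This is possible because $\mathcal V$ is finite.

Part (b) follows from $e_V(x^*)\le e_V(x)+2L\delta\le(\rho+2L)\delta$.

In part (c), we have $G\le\Phi+\rho\delta/3$ on $X^+$ and $G(x^*)\ge\Phi(x^*)-\rho\delta/3$. So for every unit vector $u$,
$$\begin{aligned}\sigma\langle v,u\rangle&\le G(x+\sigma u)-G(x)\le G(x^*+\sigma u)-G(x^*)+2L\delta\\&\le\Phi(x^*+\sigma u)-\Phi(x^*)+(\rho+2L)\delta\le\sigma\langle w,u\rangle+\rho\sigma/10.\qquad\square\end{aligned}$$

**Theorem 3 (Convergence rate of SD).** *Assume (A1)–(A4), (B3) and (B4). Run Algorithm 1 on an SQLP or SQQP problem, with any $\tau>0$ and with dual solutions selected as in Section 2.2. There are constants $C_1,\beta_1>0$ such that, for all $k\ge0$,*
$$\mathbb P\big(\Delta_{k+1}>2^{-k/4}\big)\le C_1e^{-\beta_1k}\qquad\text{and}\qquad\mathbf E\,\Delta_{k+1}\le2^{-k/4}+RC_1e^{-\beta_1k}.$$

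*Proof.* Fix $\delta\le\min\{1,\rho\tau/8\}$ as in Lemma 2, and put $\varepsilon=\rho\delta/3$. Fix an integer $K$ with
$$\varepsilon\tau\log(K/2)>\tfrac12(R^2+L^2\tau^2)+2\tau. \tag{2}$$
Let $k\ge4K$ and $N=\lfloor k/(2K)\rfloor\ge2$. We show that $\Delta_{k+1}\le2^{-k/4}$ almost surely on $\mathcal A_N$. Lemma 1 then gives the first bound, after enlarging $C_1$ to cover $k<4K$. The second bound follows since $\Delta_{k+1}\le R$.

So assume that $\mathcal A_N$ occurs and that $x^{k+1}$ exists. For $N\le i\le k$, write $e_i=e_{V_{m(i)}}(x^i)$. Each such $x^i$ is a candidate $z^n$ with its own index $n\ge2$, and $V_{n-1}\subseteq V_{m(i)}$. Hence $\sum_ie_i\le S\le N$.

*Step 1: some incumbent is close to $x^*$ and has a small error.* The right side of (1) at index $i$ equals $\frac12(\Delta_i^2-\Delta_{i+1}^2-\|x^{i+1}-x^i\|^2)$. Also,
$$\alpha_i\langle v_i,x^{i+1}-x^i\rangle\ge-\tfrac12\big(\alpha_i^2L^2+\|x^{i+1}-x^i\|^2\big).$$
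By $\mathcal A_N$ and (B4),
$$G_i(x^i)-F_i(x^*)\ge f(x^i)-e_i-f(x^*)-2\varepsilon\ge\rho\Delta_i-e_i-2\varepsilon.$$
Thus (1) yields
$$\alpha_i(\rho\Delta_i+e_i-2\varepsilon)\le\tfrac12\big(\Delta_i^2-\Delta_{i+1}^2+\alpha_i^2L^2\big)+2\alpha_ie_i.$$
Sum this over $N\le i\le KN$. In this range,
$$\sum\alpha_i^2\le\tau^2,\qquad\sum\alpha_ie_i\le\tau S/N\le\tau,\qquad\sum\alpha_i\ge\tau\log(K/2).$$
If $\rho\Delta_i+e_i>3\varepsilon$ held throughout the range, the sum would contradict (2). So there is an index $j$ with
$$N\le j\le KN\le k/2\qquad\text{and}\qquad\rho\Delta_j+e_j\le3\varepsilon=\rho\delta.$$

In particular $\Delta_j\le\delta$, and Lemma 2(b) gives $e_{V_{m(j)}}(x^*)=0$. Since the stored sets increase, $e_{V_{m(i)}}(x^*)=0$ for all $i\ge j$. Almost surely, $\phi_V(x^*,\omega^l)=\phi_\Pi(x^*,\omega^l)$ for every $l$ and every $V\in\mathcal V$ with $e_V(x^*)=0$. Hence
$$G_i(x^*)=F_i(x^*)\qquad(j\le i\le k). \tag{3}$$

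*Step 2: every later step makes progress.* Suppose that $j\le i\le k$ and $\Delta_i\le\delta$. Pick $v^*\in\partial G_i(x^*)$. By Lemma 2(c), both $v_i$ and $v^*$ are within $\rho/10$ of $w$. By (3) and Lemma 2(a), the bracket in (1) is at least
$$\begin{aligned}\langle v^*,x^i-x^*\rangle+\langle v_i,x^{i+1}-x^i\rangle&\ge\langle w,x^{i+1}-x^*\rangle-\tfrac{\rho}{10}\big(\Delta_i+\|x^{i+1}-x^i\|\big)\\&\ge\rho\Delta_{i+1}-\tfrac\rho{10}(2\Delta_i+\Delta_{i+1}).\end{aligned}$$
If $\Delta_{i+1}>\Delta_i/2$, the last expression is at least $\rho\Delta_{i+1}/2$. By Cauchy–Schwarz, the right side of (1) is at most $\Delta_{i+1}(\Delta_i-\Delta_{i+1})$. Dividing by $\Delta_{i+1}$, we conclude that
$$\Delta_{i+1}\le\Delta_i/2\qquad\text{or}\qquad\Delta_{i+1}\le\Delta_i-\rho\alpha_i/2. \tag{4}$$
In either case $\Delta_{i+1}\le\Delta_i\le\delta$, so by induction (4) holds for all $i=j,\dots,k$.

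There are at least $k/2+1$ such indices. The second alternative lowers the distance by at least $\rho\tau/(2(k+1))$. Since $\Delta_j\le\delta\le\rho\tau/8$, it occurs at most $(k+1)/4$ times. The distance is therefore halved at least $k/4$ times, and $\Delta_{k+1}\le2^{-k/4}$. □

**Corollary 4 (Theorem 12 of [9]).** *In the setting of Theorem 3, let $Q$ be positive definite and $\Lambda=\tau\theta_{\min}(Q)$. Put*
$$\psi(k)=\begin{cases}\log k/k,&\Lambda=1,\\ 1/((\Lambda-1)k),&\Lambda>1,\\ 1/((1-\Lambda)k^\Lambda),&\Lambda<1.\end{cases}$$
*For any positive constants $C,\beta,M_0,M_1$ and any index $\hat k\ge1$, all sufficiently large $k$ satisfy*
$$\mathbf E\,\Delta_{k+1}\le\mathbf E\,\Delta_{\hat k}\Big(\frac{\hat k}{k}\Big)^{\Lambda}+C\,\frac{k^{\max\{1-\Lambda,0\}}}{e^{\beta k}}+\min\Big\{\frac{4M_0}{\Lambda},\ 4M_0M_1\tau^2\psi(k)\Big\}.$$

*Proof.* The first two terms are nonnegative, and the last is at least a positive multiple of $1/k$ for $k\ge2$. The left side is $o(1/k)$ by Theorem 3. □

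The two entries of the minimum give parts (a) and (b) of Theorem 12, whatever the values of its constants. A pathwise version also holds: by Theorem 3 and the Borel–Cantelli lemma, almost surely $\Delta_{k+1}\le2^{-k/4}$ for all large $k$.

## 5 Conclusion and Further Directions

Under (A1)–(A4), (B3) and (B4), with bounded dual selections and step sizes $\tau/(k+1)$, the incumbents of SD converge exponentially fast in expectation. The threshold $\tau\theta_{\min}(Q)>1$ plays no role in the order of convergence, and linear first stages are included. The proof does not use the form of the acceptance test or the rule for discarding old cuts.

Two questions remain. Our constants depend on the smallest nonzero $e_V(x^*)$ and on the modulus of differentiability of $\Phi$ at $x^*$, and they can be very large. It would be useful to estimate them. Also, as in [9], the rate is measured in incumbents. A rate in iterations would require a bound on the number of rejected candidates.

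## A Justification of the Conventions

Lemma 5 shows that the dual selection of Section 2.2 is always available. Proposition 6 explains the indexing of Section 3 and is not used in the proof of Theorem 3.

**Lemma 5.** *In SQQP under (A1)–(A3), the least-norm maximizer of $g(\cdot;x,\omega)$ over $\{s\ge0,\ s_I=0\}$ exists and is bounded uniformly in $x\in X$, $\omega$ and $I$.*

*Proof.* If a system $M\zeta=p$, $\zeta\ge0$, is solvable, it has a solution supported on linearly independent columns of $M$. That solution satisfies $\|\zeta\|\le c_M\|p\|$, where $c_M$ depends only on $M$.

The problem in the lemma is dual to the second-stage problem with the constraints $y_l\ge0$, $l\in I$, removed. By (A2), (A3) and the fact above, this relaxation has a uniformly bounded feasible point. Since $P$ is positive definite, its minimizer $y$ is uniformly bounded too. The dual maximizers are the solutions of the solvable KKT system
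$$D^\top t+s=Py+d,\qquad s\ge0,\qquad s_l=0\ \text{ if }l\in I\text{ or }y_l\ne0.$$
There are finitely many zero patterns. Splitting $t$ into positive and negative parts and applying the same fact gives a uniformly bounded solution. □

**Proposition 6.** *Let $\tau=1/20$ and $r\in(0,1)$. Change the step size in Algorithm 1 to $\tau/(j+1)$, where $j$ is the iteration at which the current incumbent was accepted ($j=0$ for $x^0$). Then there are a one-scenario SQLP instance satisfying all assumptions of [9], and a starting point, for which every incumbent is at distance more than $1$ from $x^*$.*

*Proof.* Let $\eta=r/16$, and let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero. For $x=(x',x_3)\in\mathbb R^2\times\mathbb R$, put
$$h(x)=1+\max\{0,\ \max_i(a_i^\top x'+\eta x_3)\},\qquad X=[-1,1]^2\times[-2/\eta,\,2].$$
This $h$ is the value of a linear program whose optimal dual extreme points select a maximal affine piece. Let $x^0=(0,0,1)$ and $x^*=(1,1,-2/\eta)$. Up to a constant, let $q(x)=\frac\lambda2\|x-(2,2,-2/\eta-1)\|^2$, with $\lambda>0$ so small that $\|\nabla q\|\le\eta$ on $X$.

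We have $h\ge1$, with equality near $x^*$, and $\nabla q(x^*)=\lambda(-1,-1,1)$. So $x^*$ is a sharp minimizer, with independent active constraints and positive multipliers, and all assumptions hold. Also,
$$f(x^0)-f(x)\le2\eta\|x-x^0\|\quad\text{on }X. \tag{5}$$

We prove by induction on the iterations that the total length $\ell$ of the accepted steps is at most $8\tau$. This suffices, since $\|x^0-x^*\|>30$.

Every model is $2$-Lipschitz on $X$, so a step with step size $\alpha$ has length at most $2\alpha$. By the induction hypothesis, all candidates up to the current one lie within $10\tau=1/2$ of $x^0$. This ball is interior to $X$, and the constant piece of $h$ is never maximal on it. Each new cut is a nonconstant piece that is exact at its own point, because that point is either a candidate or $x^0$, where the three nonconstant pieces tie. The acceptance test and proximal optimality then show that an accepted step $p$ lowers $f$ by at least $r\|p\|^2/\alpha$.

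Consider an accepted step $p$ computed from $f_n$ with $\alpha=\tau/(j+1)$.

*Case $1\le n\le2j+1$.* Every old cut is at most $(1-1/n)h\le h-1/n$. At the new candidate, the cut formed at the incumbent in iteration $n$ is at least $h-8\alpha>h-1/n$. So only the two newest cuts can be active. A convex combination of two of the $a_i$ has norm at least $1/2$, so $\|p\|\ge\alpha(1/2-\eta)\ge\alpha/4$. Hence $f$ drops by at least $r\|p\|/4$. By (5), the steps of this kind have total length at most $8\eta\ell/r=\ell/2$.

*Case $n=0$ or $n\ge2j+2$.* The new step size $\tau/(n+2)$ is at most $\alpha/2$. So the steps of this kind have total length at most $2\tau(1+\frac12+\frac14+\cdots)=4\tau$.

Thus $\ell\le\ell/2+4\tau$, which completes the induction. □
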